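# Exact optimality of the Karhunen–Loève basis for nonlinear approximation away from spectral gaps

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper concerns the *Mallat–Zeitouni conjecture*: if a Gaussian vector is approximated by its $k$ largest coefficients in an orthonormal basis, then the Karhunen–Loève basis minimizes the mean squared error. For $k\ge2$, the known general results lose a multiplicative factor. We prove the exact inequality, for real Gaussian vectors in any dimension, as soon as thresholding retains on average more than an absolute constant number of coefficients outside the $k$ leading principal components. Hence, for every covariance matrix with condition number $\kappa$, the conjecture holds for all but $O(1+\log\kappa)$ values of $k$. For Brownian motion, and for every Gaussian process with polynomially decaying spectrum, it holds for all large $k$. The proof rests on a new Gaussian comparison inequality, obtained by a dimension count on a lattice. The case where only a bounded number of such coefficients is retained remains open.

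## 1 Introduction

Compressing a signal usually means expanding it in an orthonormal basis and keeping a few coefficients. If their positions are fixed in advance, the best basis is that of Principal Component Analysis, also called the Karhunen–Loève (KL) basis. Transform coders and sparse representation methods instead keep the largest coefficients of each sample (Mallat, 2009). The best basis for this nonlinear rule is the population solution of orthogonal dictionary learning with sparsity $k$.

We consider this problem for *Gaussian data*. Mallat and Zeitouni (2011) conjectured that the KL basis is still the best one, so that no learned orthogonal dictionary can improve on PCA. They proved it for $k=1$ with Šidák's inequality, by replacing the coordinates with independent ones of the same variances. That replacement is invalid for general $k$, as shown by a three-dimensional example of van Handel reported by Litvak and Tikhomirov (2018).

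The general results obtained since then are approximate. Litvak and Tikhomirov (2018) showed that the KL error is within a universal constant factor of the optimum. Gao, Ji and Liu (2026) showed that the retained energy is within a factor $1+O(k^{-1/2})$ of the optimum, by relaxing the selection rule to a deterministic threshold. The conjecture is listed as open by Kunisky (2026). Our contribution is to remove the loss altogether, under one hypothesis on the spectrum that involves neither the dimension nor the competing basis. The main idea is to compare a correlated Gaussian vector with two independent ones: variances are inflated below the selection threshold and deflated above it. The errors of both comparisons vanish when the covariance is diagonal, and we show that they are smaller than the gain from diagonalizing it.

Sec. 2 fixes the definitions. Sec. 3 states the problem and the hypothesis, and describes the two independent vectors. Sec. 4 gives the theorems, and Sec. 5 applies them to three families of signals. The theorems are proved in Appendix A.

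## 2 Basic concepts and notations

Throughout, $1\le k<n$, $g$ is a standard normal variable, and $q(v,t)=\mathbb P(vg^2>t)$. We write $a\vee b=\max(a,b)$ and $a_+=a\vee0$. The vector $Y\sim\mathcal N(0,\Sigma)$ in $\mathbb R^n$ holds the coefficients of the signal in an arbitrary orthonormal basis. Its covariance is $\Sigma=U\operatorname{diag}(\lambda)U^\top$, with $U$ orthogonal and $\lambda_1\ge\dots\ge\lambda_n\ge0$. The KL basis corresponds to $U=I$.

**Definition 1.** The **retained energy** $R(\Sigma)$ is the expected sum of the $k$ largest of $Y_1^2,\dots,Y_n^2$. The **$k$-term error** is $\mathcal E_k(\Sigma)=\operatorname{tr}\Sigma-R(\Sigma)$. For a vector $y$ of variances, called a **profile**, we write $R(y)$ and $\mathcal E_k(y)$ when the covariance is $\operatorname{diag}(y)$.

**Definition 2.** The **count** at level $t>0$ is $N_t(Y)=\#\{i:Y_i^2>t\}$. For independent coordinates with profile $y$ it is denoted $N_t[y]$. Its mean is $m_y(t)=\sum_iq(y_i,t)$.

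**Definition 3.** Suppose $\lambda_{k+1}>0$. The **threshold** $\tau$ is the solution of $m_\lambda(\tau)=k$, and the **overflow** is
$$
d_k(\lambda)=\sum_{a>k}q(\lambda_a,\tau)=\sum_{a\le k}\big(1-q(\lambda_a,\tau)\big).
$$

**Definition 4.** The **spectral measure** of coordinate $i$ is $\mu_i=\sum_aU_{ia}^2\delta_{\lambda_a}$. It is a probability measure with mean $v_i:=\Sigma_{ii}$, and $\sum_i\mu_i=\sum_a\delta_{\lambda_a}$.

Set $\phi_t(v)=\mathbb E(vg^2-t)_+$ and $f_y(t)=kt+\sum_i\phi_t(y_i)$. The function $f_y$ is convex, with $f_y'=k-m_y$. We will use two elementary properties. The second is the threshold relaxation of Gao, Ji and Liu (2026).

**Property 1.** *We have $R(\Sigma)=\int_0^\infty\mathbb E\min(N_t(Y),k)\,dt$.*

**Property 2.** *For every $t>0$, $R(\Sigma)\le f_v(t)\le f_\lambda(t)$.*

For the first inequality of Property 2, bound the minimum by $k$ below level $t$ and by the count above it. The second is Jensen's inequality for each $\mu_i$.

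## 3 Nonlinear approximation of a Gaussian vector

### 3.1 Problem formulation

The conjecture asserts that, for every orthogonal $U$,
$$
\mathcal E_k(\Sigma)\ge\mathcal E_k(\lambda),\qquad\text{or equivalently}\qquad R(\Sigma)\le R(\lambda).\tag{1}
$$
This is trivial if $\lambda_{k+1}=0$, so we assume $\lambda_{k+1}>0$. Our only hypothesis is that $d_k(\lambda)$ exceeds an absolute constant.

Thresholding the KL coefficients at level $\tau$ keeps $k$ of them on average, and $d_k(\lambda)$ of these lie outside the $k$ leading components. The hypothesis therefore says that nonlinear approximation differs from linear PCA in more than a constant number of coefficients. It can fail only if $k$ is close to $1$ or $n$, or if the spectrum drops sharply near index $k$.

### 3.2 Two independent surrogates

Property 2 cannot prove (1), since its first inequality is strict even when $U=I$. We need bounds that are tight for independent coordinates. For a nondegenerate Gaussian vector $Y$, let
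$$
A_i=\operatorname{Var}(Y_i),\qquad H_i=\operatorname{Var}(Y_i\mid Y_1,\dots,Y_{i-1}),\qquad B_i=A_i^2/H_i.\tag{2}
$$
Then $H_i\le A_i\le B_i$, with equalities in the independent case.

***High levels.*** Here $\min(N_t,k)=N_t-(N_t-k)_+$. We control the last term with the deflated profile $H$.

***Low levels.*** Here $\min(N_t,k)=k-(k-N_t)_+$. We control the last term with the inflated profile $B$. This is the harder bound, because the event $\{N_t<k\}$ is not convex when $k\ge2$.

***How to keep $B$ small.*** The profile $B$ blows up when $\Sigma$ is nearly singular. We therefore first add a correlated noise, which raises the support of each $\mu_i$ to a floor chosen separately for that coordinate.

## 4 Comparison approach

Our main result is the following.

**Theorem 1.** *There is an absolute constant $d_0$ such that, for all $n$, $k$ and $\lambda$ with $d_k(\lambda)>d_0$, and every orthogonal matrix $U$,*
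$$
\mathcal E_k\big(U\operatorname{diag}(\lambda)U^\top\big)\ge\mathcal E_k(\lambda).
$$

The proof is in Appendix A. The constant it produces is large, and we have not tried to optimize it. The hypothesis can be checked on two eigenvalues.

**Lemma 1.** *For $1\le j\le\min(k,n-k)$, we have $d_k(\lambda)\ge0.3\,j\sqrt{\lambda_{k+j}/\lambda_{k-j+1}}$.*

*Proof.* Let $r=\sqrt{\lambda_{k+j}/\lambda_{k-j+1}}\le1$. If $\tau\le\lambda_{k+j}$, then $q(\lambda_a,\tau)\ge\mathbb P(|g|>1)>0.3$ for $k<a\le k+j$. Otherwise $1-q(\lambda_a,\tau)\ge\mathbb P(|g|\le r)\ge0.68\,r$ for $k-j<a\le k$. ∎

Theorem 1 is derived from the next comparison, which needs no hypothesis on the spectrum.

**Theorem 2.** *Let $Y$ be a centered nondegenerate Gaussian vector, with $H$ and $B$ as in (2). For all $t>0$ and $k\ge1$,*
$$
\mathbb E\big(k-N_t(Y)\big)_+\ge\mathbb E\big(k-N_t[B]\big)_+,\tag{3}
$$
$$
\mathbb E\big(N_t(Y)-k\big)_+\ge\mathbb E\big(N_t[H]-k\big)_+.\tag{4}
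$$

Inequality (4) follows from a standard conditioning argument. Inequality (3) is, to our knowledge, new. It plays for general $k$ the role that Šidák's inequality plays for $k=1$. Its proof combines the nearest-plane rounding of Babai (1986) with a space of polynomials that Hambardzumyan, Hatami and Qian (2020) used for bootstrap percolation.

## 5 Examples

*Scenario I: an arbitrary nonsingular covariance.* Let $j_0=\lceil7d_0\rceil$ and $\kappa=\lambda_1/\lambda_n$. By Lemma 1, inequality (1) holds if $j_0\le k\le n-j_0$ and $\lambda_{k-j_0+1}\le4\lambda_{k+j_0}$. The sum over $k$ of $\log(\lambda_{k-j_0+1}/\lambda_{k+j_0})$ is at most $2j_0\log\kappa$. So (1) holds for all bases and all but at most $2j_0(1+\log_4\kappa)$ values of $k$.

*Scenario II: Gaussian processes.* Consider a centered Gaussian element of a separable Hilbert space, with covariance eigenvalues $\lambda_1\ge\lambda_2\ge\dots>0$. Suppose that $0.3\,j\sqrt{\lambda_{k+j}/\lambda_{k-j+1}}>d_0$ for some $j\le k$. Then the KL basis minimizes the $k$-term error among all orthonormal bases.

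To see this, keep the first $n$ coordinates of any basis, which can only reduce the error. The eigenvalues $\lambda^{(n)}$ of the truncated covariance increase to $\lambda$, so Theorem 1 applies for large $n$. Finally, $\mathcal E_k(\lambda^{(n)})=\int\mathbb E(N_t[\lambda^{(n)}]-k)_+dt$ tends to $\mathcal E_k(\lambda)$ by monotone convergence.

The condition holds for all large $k$ if $\lambda_{a+1}/\lambda_a\to1$, or if $\lambda_a\asymp a^{-\beta}$. This covers Brownian motion, the Brownian bridge, and Whittle–Matérn fields on compact manifolds.

*Scenario III: signals on graphs.* Let $L$ be the Laplacian of a graph with maximum degree $\Delta$, and take the covariance $(I+L)^{-s}$ with $s>0$. Then $\kappa\le(1+2\Delta)^s$. The graph Fourier basis is thus an optimal sparsifying basis for all but $O(1+s\log(1+\Delta))$ values of $k$, whatever the size of the graph.

## 6 Conclusion

We proved that the KL basis is exactly optimal for $k$-term approximation of a real Gaussian vector whenever the overflow exceeds an absolute constant. This falls short of the full Mallat–Zeitouni conjecture. It shows that any counterexample must have bounded overflow, as happens with geometrically decaying spectra. In that case the $k$-th largest coefficient need not concentrate, and our estimates do not absorb the losses in Theorem 2.

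## References

- L. Babai (1986). On Lovász' lattice reduction and the nearest lattice point problem. *Combinatorica* 6.
- M. Gao, Z. Ji and C. Liu (2026). A correlation-gap bound for nonlinear Gaussian PCA. arXiv:2607.15035.
- L. Hambardzumyan, H. Hatami and Y. Qian (2020). Lower bounds for graph bootstrap percolation via properties of polynomials. *J. Combin. Theory Ser. A* 174.
- D. Kunisky (2026). A revision of Litvak's conjecture on Gaussian minima and a volumetric zone conjecture. arXiv:2605.02023.
- A. E. Litvak and K. Tikhomirov (2018). Order statistics of vectors with dependent coordinates, and the Karhunen–Loève basis. *Ann. Appl. Probab.* 28, 2083–2104.
- S. Mallat (2009). *A Wavelet Tour of Signal Processing*, 3rd ed. Academic Press.
- S. Mallat and O. Zeitouni (2011). A conjecture concerning optimality of the Karhunen–Loève basis in nonlinear reconstruction. arXiv:1109.0489.
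- A. W. Marshall, I. Olkin and B. C. Arnold (2011). *Inequalities: Theory of Majorization and Its Applications*, 2nd ed. Springer.

## A Proof of Theorems 1 and 2

We use the following classical facts on majorization (Marshall, Olkin and Arnold, 2011). Write $a\prec b$ if $a=Pb$ for a doubly stochastic matrix $P$. Then $\sum_ih(a_i)\le\sum_ih(b_i)$ for every convex $h$. Moreover, up to permutations, $a$ is reached from $b$ by finitely many continuous transfers from a larger coordinate to a smaller one. Every intermediate vector $c$ satisfies $a\prec c\prec b$.

We begin with the counting lemma behind Theorem 2.

**Lemma 2.** *Let $K\subset\mathbb Z^n$ be finite and totally ordered. For $z\in K$, let $\nu(z)$ be the number of indices $i$ such that some earlier point of $K$ differs from $z$ only in coordinate $i$. Given any functions $b_i$, let $T(z)=\{i:z_i\ne b_i(z_{i+1},\dots,z_n)\}$. Then*
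$$
\sum_{z\in K}(k-\nu(z))_+\ \ge\ \sum_{z\in K}(k-|T(z)|)_+.
$$

*Proof.* Let $\mathcal F$ be the vector space of families $(F_z)_{z\in K}$ of real polynomials of degree less than $k$ such that $F_z(i)=F_{z'}(i)$ whenever $z$ and $z'$ differ only in coordinate $i$. We show that $\dim\mathcal F$ lies between the two sums.

If a family in $\mathcal F$ vanishes at all points earlier than $z$, then $F_z$ has $\nu(z)$ prescribed distinct roots. It therefore lies in a space of dimension $(k-\nu(z))_+$. Going through $K$ in order gives $\dim\mathcal F\le\sum_z(k-\nu(z))_+$.

Next, for $y\in K$ and a polynomial $\pi$ of degree less than $k-|T(y)|$, set
$$
F^{y,\pi}_z(u)=\mathbf 1\{z_i=y_i\text{ for all }i\in T(y)\}\ \pi(u)\prod_{i\in T(y)}(u-i).
$$
This family is in $\mathcal F$. Indeed, its value at $u=i$ is zero if $i\in T(y)$, and does not depend on $z_i$ otherwise.

Let $r(y)=\sum_{i\in T(y)}2^i$. Suppose that $z\ne y$ agrees with $y$ on $T(y)$, and let $i$ be the largest index where they differ. Then $i\notin T(y)$ and $i\in T(z)$, while the two sets coincide above $i$. Hence $r(z)>r(y)$.

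Now suppose $\sum_yF^{y,\pi_y}=0$, and choose $y$ with $\pi_y\neq0$ and $r(y)$ minimal. At $z=y$ all other terms vanish, which forces $\pi_y=0$, a contradiction. So $\dim\mathcal F\ge\sum_y(k-|T(y)|)_+$. ∎

***Proof of Theorem 2.*** By the Cholesky factorization, $Y_i=\langle a_i,\xi\rangle$ with $\xi\sim\mathcal N(0,I_n)$. Here $a_i$ is supported on the first $i$ coordinates, $\|a_i\|^2=A_i$ and $a_{ii}=\sqrt{H_i}$.

Given $\xi_1,\dots,\xi_{i-1}$, the variable $Y_i$ is a shifted $\mathcal N(0,H_i)$. So $Y_i^2>t$ has conditional probability at least $q(H_i,t)$. Thus $N_t(Y)$ stochastically dominates $N_t[H]$, which gives (4).

For (3), let $h_i=2\sqrt t\,a_i/A_i$ and $\theta_i=\sqrt{t/B_i}$, so that $h_{ii}=2\theta_i$. For $\xi\in\mathbb R^n$, define
$$
N(\xi)=\#\{i:\langle a_i,\xi\rangle^2>t\},\qquad M(\xi)=\#\{i:\xi_i\notin(-\theta_i,\theta_i]\}.
$$
Fix $\xi^0\in\mathbb R^n$ and $\varrho>0$. Put $\xi(z)=\xi^0+\sum_jz_jh_j$, and order $K=\{z\in\mathbb Z^n:\|\xi(z)\|\le\varrho\}$ by increasing $\|\xi(z)\|$, breaking ties arbitrarily. We have
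$$
\|\xi\mp h_i\|^2=\|\xi\|^2-\frac{4\sqrt t}{A_i}\big(\pm\langle a_i,\xi\rangle-\sqrt t\big).
$$
So each index counted by $N(\xi(z))$ provides an earlier neighbor of $z$ in $K$, and $\nu(z)\ge N(\xi(z))$.

The coordinate $\xi_i(z)$ equals $2\theta_iz_i$ plus a function of $z_{i+1},\dots,z_n$. Let $b_i(z_{i+1},\dots,z_n)$ be the unique integer $z_i$ that places it in $(-\theta_i,\theta_i]$. Then $|T(z)|=M(\xi(z))$, and Lemma 2 gives
$$
\sum_{z\in K}\big(k-N(\xi(z))\big)_+\ge\sum_{z\in K}\big(k-M(\xi(z))\big)_+.
$$
Integrating $\xi^0$ over a fundamental cell of the lattice generated by the $h_j$ yields
$$
\int_{\|\xi\|\le\varrho}(k-N)_+\,d\xi\ge\int_{\|\xi\|\le\varrho}(k-M)_+\,d\xi.
$$
The standard Gaussian density is a positive mixture of indicators of centered balls. Under it, $M$ has the law of $N_t[B]$. This proves (3). ∎

Theorem 1 requires four more lemmas. In all of them, profiles have positive entries. The first shows that $\mathbb P(N_t<k)$ changes quickly when the mean count is far from $k$.

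**Lemma 3.** *We have $q(1-q)\le-2t\,\partial_tq$. For a profile $y$ of any length, let $N=N_t[y]$, $m=m_y(t)$ and $w(t)=\mathbb P(N<k)$. Then*
$$
2t\,w'(t)\ge\mathbb E\big[(m-N)\mathbf 1_{N<k}\big]=\mathbb E\big[(N-m)\mathbf 1_{N\ge k}\big].\tag{5}
$$
*In particular:*

1. *If $m_y(t_1)\ge k-1+J$, then $t^{-J/2}w(t)$ is nondecreasing on $(0,t_1]$.*
2. *If $m_y(t_2)\le k-J$, then $1-w(t)\le(t_2/t)^{J/2}$ for $t\ge t_2$.*

*Proof.* With $z=\sqrt{t/v}$, we have $-2t\,\partial_tq(v,t)=\sqrt{2/\pi}\,ze^{-z^2/2}$. The first claim follows from $q\le e^{-z^2/2}$ and $1-q\le\sqrt{2/\pi}\,z$.

Let $q_j=q(y_j,t)$, and let $\pi_j$ be the probability that exactly $k-1$ coordinates other than $j$ are counted. Then
$$
w'=-\sum_j\pi_j\,\partial_tq_j,\qquad-\operatorname{Cov}(N,\mathbf 1_{N<k})=\sum_j\pi_jq_j(1-q_j).
$$
This gives (5). Hence $2tw'\ge(m-k+1)w$ and $2tw'\ge(k-m)(1-w)$. Both consequences follow because $m_y$ is decreasing. ∎

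For a nondecreasing $w:(0,\infty)\to[0,1]$, define $\Phi_w(v)=\int_0^\infty q(v,t)w(t)\,dt$. If $\chi$ is chi-squared with three degrees of freedom, then
$$
\Phi_w'(v)=\mathbb E\,w(v\chi),\qquad\Phi_w''(v)=\frac{v^{-5/2}}{\sqrt{2\pi}}\int t^{3/2}e^{-t/(2v)}\,dw(t).\tag{6}
$$
So $\Phi_w$ is convex and nondecreasing. The choice $w=\mathbf 1_{[t,\infty)}$ gives $\phi_t$. We fix
$$
w_0(t)=\min(1,2t)^{10},\qquad\Psi=\Phi_{w_0}.
$$
The function $\Psi$ is a convex increasing bijection of $(0,\infty)$, with $\Psi'\le1$.

**Lemma 4.** *If $w/w_0$ is nondecreasing, then so is $\Phi_w'/\Psi'$. In particular, $\phi_t\circ\Psi^{-1}$ is convex for $t\ge1/2$. Moreover, there is an absolute constant $\ell>0$ such that $\Psi'(v)/v^9$ is nondecreasing on $(0,2\ell]$.*

*Proof.* The ratio $\Phi_w'(v)/\Psi'(v)$ is the mean of $w/w_0$ under the density proportional to $w_0(t)\sqrt t\,e^{-t/(2v)}$. These densities have a monotone likelihood ratio, so they increase stochastically with $v$. For the last claim,
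$$
\frac{v\Psi''(v)}{\Psi'(v)}\ge10\,\frac{\mathbb E[\chi^{10}\mathbf 1_{2v\chi<1}]}{\mathbb E\chi^{10}},
$$
and the right-hand side exceeds $9$ for small $v$. ∎

The next lemma shows that any basis that is competitive with the KL basis has nearly the same threshold.

**Lemma 5.** *For $\epsilon\in(0,1/2]$ and $J\ge4$, there is $d_0(\epsilon,J)$ such that the following holds whenever $\tau=1$ and $d_k(\lambda)>d_0(\epsilon,J)$.*

1. *Suppose $\min f_v\ge f_\lambda(1)-8$. Then every profile $y$ with $f_v\le f_y\le f_\lambda$ on $[1/2,3/2]$ satisfies*
$$
m_y(1-\epsilon)\ge k+J,\qquad m_y(1+\epsilon)\le k-J.\tag{7}
$$
2. *We have $R(\lambda)\ge f_\lambda(1)-8$.*

*Proof.* *Part 1.* It suffices to show $f_v(1\pm\epsilon)\ge f_\lambda(1)+J$. Then $f_y(1\pm\epsilon)\ge f_y(1)+J$, and (7) follows from convexity and $f_y'=k-m_y$.

Suppose this fails at $t_1\in\{1-\epsilon,1+\epsilon\}$. We show that $d_k(\lambda)\le C$, where $C$ denotes quantities depending only on $\epsilon$ and $J$.

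Between $1$ and $t_1$, the convex function $f_v$ takes values in an interval of length $J+8$. So $|f_v'|\le C$ on the middle third of that segment. By the mean value theorem, $f_v''(t)\le C$ at some point $t$ of the middle third. With $q_i=q(v_i,t)$, Lemma 3 gives
$$
\Big|\sum_iq_i-k\Big|\le C,\qquad\sum_iq_i(1-q_i)\le2tf_v''(t)\le C.
$$
Let $I=\{i:v_i\ge1\}$, and recall that $t\in[1/2,3/2]$. For $i\in I$ we have $q_i\ge1/5$ and $1-q_i\ge\frac12v_i^{-1/2}$. For $i\notin I$ we have $1-q_i\ge1/2$. Therefore
$$
\sum_{i\in I}v_i^{-1/2}\le C,\qquad k-|I|\le C+\sum_{i\notin I}q_i\le C.\tag{8}
$$

Let $\delta(s,v)=\phi_1(s)-\phi_1(v)-\phi_1'(v)(s-v)\ge0$. There is an absolute constant $C_0$ such that
$$
1-q(s,1)\le2v^{-1/2}+C_0\,\delta(s,v)\qquad(s>0,\ v\ge1).\tag{9}
$$
Indeed, $1-q(s,1)\le\min(1,s^{-1/2})$, which settles the case $s\ge v/4$. If $s<v/4$, put $s'=s\vee\frac14\le v/4$. By (6),
$$
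\delta(s,v)\ge\int_{2s'}^{4s'}(u-s)\phi_1''(u)\,du\ge\frac{s'^{-1/2}}{C_0}\ge\frac{1-q(s,1)}{C_0}.
$$

Choose $I'\subset I$ of size $\min(k,|I|)$. The weights $\sum_{i\in I'}U_{ia}^2$ lie in $[0,1]$ and sum to at most $k$. Hence
$$
\sum_{i\in I'}\int q(s,1)\,d\mu_i(s)\le\sum_{a\le k}q(\lambda_a,1)=k-d_k(\lambda).
$$
Also $\sum_i\int\delta(s,v_i)\,d\mu_i(s)=f_\lambda(1)-f_v(1)\le8$. With (8) and (9), this gives
$$
d_k(\lambda)\le k-|I'|+2\sum_{i\in I}v_i^{-1/2}+8C_0\le C.
$$
Taking $d_0(\epsilon,J)$ to be this bound proves part 1.

*Part 2.* Part 1 with $U=I$ and $y=v=\lambda$ gives $m_\lambda(2)\le k-4$. Let $N_t=N_t[\lambda]$ and $w(t)=\mathbb P(N_t<k)$. Since $m_\lambda\ge k$ below $1$ and $m_\lambda\le k$ above $1$, inequality (5) yields
$$
f_\lambda(1)-R(\lambda)=\int_0^1\mathbb E(k-N_t)_+dt+\int_1^\infty\mathbb E(N_t-k)_+dt\le\int_0^\infty2tw'\,dt=2\int_0^\infty(1-w)\,dt.
$$
By Lemma 3, $1-w(t)\le(2/t)^2$ for $t\ge2$. So the right-hand side is at most $8$. ∎

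The last lemma chooses the floor of each spectral measure.

**Lemma 6.** *Let $\mu$ be a finitely supported probability measure on $(0,\infty)$, and set*
$$
x=\Psi^{-1}\Big(\int\Psi\,d\mu\Big),\qquad D=\tfrac45\min(x,\ell),\qquad A=\int(s\vee D)\,d\mu(s).
$$

1. *If $x\le\ell$, then $A^3\big(\int(s\vee D)^{-1}d\mu\big)^2\le x$.*
2. *If $x\ge\ell$, then $x-A\ge c_1\big(\int(s\vee D)^{-1/2}d\mu-A^{-1/2}\big)$, where $c_1>0$ is absolute.*

*In both cases $A\le x$.*

*Proof.* *Part 1.* Put $\Theta(u)=\frac{\Psi(ux)-\Psi(x)}{x\Psi'(x)}$ and $\beta(u)=3u+2/u-5$. Both vanish at $u=1$. We claim that $\Theta(u)\ge\beta(u\vee\frac45)$.

For $u\ge1$, Lemma 4 and convexity give
$$
\Theta'(u)\ge\min(u,2)^9\ge\min(u^4,3)\ge3-2u^{-2}=\beta'(u).
$$
For $u\le1$, Lemma 4 gives $\Theta'(u)\le u^9$, so $\Theta(u)\ge(u^{10}-1)/10$. This is at least $-1/10=\beta(4/5)$, which settles $u\le4/5$.

On $[4/5,1]$, the function $(u^{10}-1)/10-\beta(u)$ is nonnegative at both ends. Its derivative $u^9+2u^{-2}-3$ is convex and vanishes at $1$, so it can only change sign from positive to negative. The minimum is thus at an end, and the claim follows.

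Integrating the claim with $u=s/x$ gives
$$
3\Big(\frac Ax-1\Big)+2\Big(x\int(s\vee D)^{-1}d\mu-1\Big)\le0.
$$
The inequality $\log z\le z-1$ completes part 1.

*Part 2.* Now $D=4\ell/5$. Let
$$
b(u)=u^{-1/2}-x^{-1/2}+\tfrac12x^{-3/2}(u-x)\ge0,\qquad c_1=\min\big(D^{5/2}\Psi''(D),\ \ell\sqrt D/10\big).
$$
We claim that, for all $s>0$,
$$
\frac{\Psi(s)-\Psi(x)}{\Psi'(x)}\ge(s\vee D)-x+c_1\,b(s\vee D).\tag{10}
$$
By (6), $s^{5/2}\Psi''(s)$ is nondecreasing. Since $\Psi'\le1$, the difference of the two sides of (10) is convex on $[D,\infty)$. It vanishes together with its derivative at $x$, so (10) holds for $s\ge D$.

For $s<D$, note that $x-\Psi(x)/\Psi'(x)$ is nondecreasing in $x$, and that $\Psi(\ell)\le\ell\Psi'(\ell)/10$ by Lemma 4. Since $b(D)\le D^{-1/2}$,
$$
x-\Psi(x)/\Psi'(x)\ge\tfrac9{10}\ell\ge D+c_1b(D).
$$
This gives (10), because $\Psi(s)\ge0$. Now integrate (10) and use
$$
\int b(s\vee D)\,d\mu=\int(s\vee D)^{-1/2}d\mu-A^{-1/2}+b(A).
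$$
This proves part 2. In both cases, $A\le x$ follows from Jensen's inequality. ∎

***Proof of Theorem 1.*** Let $c_2=\frac12\mathbb P(\frac45\ell\chi\ge2)>0$. Choose absolute constants $\epsilon\in(0,1/2]$ and then $J\ge20$ such that
$$
5\epsilon+\frac6{J-3}\le c_1c_2,\qquad\Big(\frac{1+\epsilon}{1+2\epsilon}\Big)^{J/2}\le\frac12.\tag{11}
$$
Set $d_0=d_0(\epsilon,J)$. Both $R$ and $d_k$ are continuous when a small multiple of the identity is added to $\Sigma$, so we may assume $\lambda_n>0$. By scaling, we may assume $\tau=1$.

If $\min f_v<f_\lambda(1)-8$, then Property 2 and Lemma 5 already give $R(\Sigma)\le R(\lambda)$. From now on we assume the opposite, so part 1 of Lemma 5 applies. Define
$$
x_i=\Psi^{-1}\Big(\int\Psi\,d\mu_i\Big),
$$
and relabel the coordinates so that $x_1\ge\dots\ge x_n$. By Jensen's inequality, $x_i\ge v_i$. We will prove that $R(\Sigma)\le R(x)\le R(\lambda)$.

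*Step 1: $R(x)\le R(\lambda)$.* Apply $\Psi$ to profiles coordinatewise. The matrix $(U_{ia}^2)$ is doubly stochastic, so $\Psi(x)\prec\Psi(\lambda)$. Join $\Psi(\lambda)$ to $\Psi(x)$ by transfers, and let $\Psi(y)$ be any point of this path. By Lemma 4,
$$
f_v\le f_x\le f_y\le f_\lambda\quad\text{on }[1/2,\infty).
$$
Hence (7) holds for $v$, for $x$, and for every such $y$.

Let $y_{-i}$ denote $y$ without coordinate $i$, and put $\tilde w_i(t)=\mathbb P(N_t[y_{-i}]<k)$. By Property 1, $\partial_iR(y)=\Phi'_{\tilde w_i}(y_i)$, and these derivatives are continuous in $y$. By (7), $m_{y_{-i}}(1/2)\ge k-1+20$. Lemma 3 then shows that $\tilde w_i/w_0$ is nondecreasing.

If $y_i\ge y_j$, then $\tilde w_i\ge\tilde w_j$. Using Lemma 4 again,
$$
\frac{\partial_iR(y)}{\Psi'(y_i)}\ge\frac{\Phi'_{\tilde w_j}(y_i)}{\Psi'(y_i)}\ge\frac{\Phi'_{\tilde w_j}(y_j)}{\Psi'(y_j)}=\frac{\partial_jR(y)}{\Psi'(y_j)}.
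$$
So $R$ does not increase along the path.

*Step 2: adding noise.* Let $D_i=\frac45\min(x_i,\ell)$, a nonincreasing sequence. With independent standard Brownian motions $W_1,\dots,W_n$, set
$$
Y_i=\sum_aU_{ia}W_a(\lambda_a),\qquad Y_i'=\sum_aU_{ia}W_a(\lambda_a\vee D_i).
$$
Then $Y\sim\mathcal N(0,\Sigma)$ and $\mathbb E[Y'\mid Y]=Y$. The sum of the $k$ largest squares is a convex function. Hence $R(\Sigma)\le R(\Sigma')$, where $\Sigma'$ is the covariance of $Y'$.

From now on, $A_i,H_i,B_i$ are the quantities (2) for $Y'$. We have $A_i=\int(s\vee D_i)\,d\mu_i$, so $v_i\le A_i\le x_i$ by Lemma 6. We need two bounds on $H$.

Fix $i$, and let $Z_j=\sum_aU_{ja}W_a(\lambda_a\vee D_i)$ for all $j$. Then $Y_i'=Z_i$, and the vector $(Y_j'-Z_j)_{j<i}$ is independent of $Z$ because $D_j\ge D_i$. Therefore
$$
H_i\ge\operatorname{Var}(Z_i\mid Z_j,\ j\ne i)=\Big(\int(s\vee D_i)^{-1}d\mu_i\Big)^{-1}.\tag{12}
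$$
In particular, $Y'$ is nondegenerate.

Next let $\mathcal I=\{i:x_i\ge\ell\}$. This is an initial segment, on which $D_i=D:=4\ell/5$. The covariance $\Gamma$ of $(Y_i')_{i\in\mathcal I}$ is a principal submatrix of $S=U\operatorname{diag}(\lambda\vee D)U^\top$. If $\Gamma=GG^\top$ is its Cholesky factorization, then
$$
\sum_{i\in\mathcal I}H_i^{-1/2}=\operatorname{tr}G^{-1}\le\operatorname{tr}\Gamma^{-1/2}\le\sum_{i\in\mathcal I}(S^{-1/2})_{ii}=\sum_{i\in\mathcal I}\int(s\vee D)^{-1/2}d\mu_i.\tag{13}
$$
The first inequality bounds a trace by the sum of singular values. The second sums Jensen's inequality $(u^\top Su)^{-1/2}\le u^\top S^{-1/2}u$ over an orthonormal eigenbasis of $\Gamma$, extended by zeros.

*Step 3: passing to independent coordinates.* Let $t_*=1+2\epsilon\le2$. Put $p_i(t)=q(B_i,t)$ for $t<t_*$, and $p_i(t)=q(H_i,t)$ for $t\ge t_*$. Each $p_i$ is nonincreasing. Let $N_t^\sharp$ be a sum of independent Bernoulli variables with means $p_i(t)$. Applying (3) below $t_*$ and (4) above it, we obtain
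$$
R(\Sigma')\le\int_0^\infty\mathbb E\min(N_t^\sharp,k)\,dt+\sum_i\int_{t_*}^\infty\big(q(A_i,t)-q(H_i,t)\big)\,dt.
$$
Now replace the means $p_i(t)$ by $q(x_i,t)$, one index at a time. The $i$-th replacement changes $\mathbb E\min(\cdot,k)$ by $(q(x_i,t)-p_i(t))\,w_i(t)$. Here $w_i(t)$ is the probability that the other $n-1$ current variables sum to less than $k$, and it is nondecreasing in $t$. It follows that $R(x)-R(\Sigma')\ge\sum_i\Delta_i$, where
$$
\begin{aligned}
\Delta_i={}&\Phi_{w_i}(x_i)-\Phi_{w_i}(A_i)-\int_0^{t_*}\big(q(B_i,t)-q(A_i,t)\big)w_i\,dt\\
&-\int_{t_*}^\infty\big(q(A_i,t)-q(H_i,t)\big)(1-w_i)\,dt.
\end{aligned}\tag{14}
$$

Below $t_*$, the variance attached to any other coordinate $j$ is $B_j$ or $x_j$, and both are at least $v_j$. Above $t_*$, it is $H_j$ or $x_j$, and both are at most $x_j$. We apply Lemma 3 to $v_{-i}$ and to $x$, using (7):
$$
w_i(t)\le\Big(\frac t{1-\epsilon}\Big)^{J/2}\quad(t\le1-\epsilon),\qquad1-w_i(t)\le\Big(\frac{1+\epsilon}t\Big)^{J/2}\quad(t\ge t_*).
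$$
By (11), this gives $w_i\ge1/2$ on $[t_*,\infty)$, and
$$
\int_0^{t_*}\sqrt t\,w_i\,dt+\int_{t_*}^\infty\sqrt t\,(1-w_i)\,dt\le\frac2J+3\sqrt2\,\epsilon+\frac4{J-3}\le c_1c_2.\tag{15}
$$

*Step 4: coordinates outside $\mathcal I$.* Since $1-w_i\le w_i$ above $t_*$, equation (14) implies
$$
\Delta_i\ge\big[\Phi_{w_i}(x_i)-\Phi_{w_i}(B_i)\big]-\big[\Phi_{w_i}(A_i)-\Phi_{w_i}(H_i)\big].
$$
Let $\rho=A_i/H_i\ge1$, so that $B_i=A_i\rho$. Part 1 of Lemma 6 and (12) give $x_i\ge A_i\rho^2$. Hence
$$
x_i-B_i\ge A_i\rho(\rho-1)\ge A_i-H_i.
$$
The interval $[B_i,x_i]$ thus lies to the right of $[H_i,A_i]$ and is at least as long. As $\Phi_{w_i}$ is convex and nondecreasing, $\Delta_i\ge0$.

*Step 5: coordinates in $\mathcal I$.* For $u\ge D$, equation (6) gives $\Phi_{w_i}'(u)\ge\frac12\mathbb P(D\chi\ge2)=c_2$. Since $D\le A_i\le x_i$, part 2 of Lemma 6 yields
$$
\Phi_{w_i}(x_i)-\Phi_{w_i}(A_i)\ge c_1c_2\Big(\int(s\vee D)^{-1/2}d\mu_i-A_i^{-1/2}\Big).
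$$
For $u\le u'$ we have $q(u',t)-q(u,t)\le\sqrt t\,(u^{-1/2}-u'^{-1/2})$. Also $A_i^{-1/2}-B_i^{-1/2}\le H_i^{-1/2}-A_i^{-1/2}$, because $A_i^2=H_iB_i$. By (15), the two integrals in (14) total at most $c_1c_2(H_i^{-1/2}-A_i^{-1/2})$. Summing and using (13),
$$
\sum_{i\in\mathcal I}\Delta_i\ge c_1c_2\sum_{i\in\mathcal I}\Big(\int(s\vee D)^{-1/2}d\mu_i-H_i^{-1/2}\Big)\ge0.
$$

Steps 3 to 5 give $R(\Sigma')\le R(x)$. With Steps 1 and 2,
$$
R(\Sigma)\le R(\Sigma')\le R(x)\le R(\lambda),
$$
which is (1). ∎
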